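\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Conservative Linear Fusion with Partially Known Correlations: Chordality, Complexity and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conservative linear fusion combines unbiased estimators and returns a covariance bound that holds whatever the unknown correlations are. For two estimators, Extended Split Covariance Intersection (ESCI) is known to give the smallest bounds. This paper considers any number of estimators, whose cross-covariances are known on the edges of a graph and are compatible with a positive definite joint covariance. The complexity of minimizing the trace of the bound is determined for every fixed graph, the state dimension being part of the input. If the graph is chordal, the optimum can be computed to any accuracy in polynomial time. Otherwise, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule guarantees a constant factor below $\pi/2$. This already applies to four estimators on a ring, and a graph on five estimators excludes every constant factor. The closed-form rule that applies ESCI to the maximal cliques is then analyzed in the worst case over all data and dimensions. It is optimal exactly when the graph has at most two maximal cliques, and its loss is bounded exactly when the graph is chordal. On trees, this loss is of the order of the logarithm of the diameter.
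\end{abstract}

\section{Introduction}

The nodes of a distributed sensor network estimate a common state and exchange their results. Their errors are correlated, since they share a process noise and reuse each other's data. The best linear combination of the estimates is classical when all the cross-covariances are available \cite{barshalom}. A network can usually keep track of only some of them, for example those between neighbors. The fusion must then come with a \emph{conservative} bound, valid for every joint covariance that agrees with what is known.

Covariance Intersection (CI) \cite{ci} provides such a bound without using any cross-covariance, and Split CI \cite{sci} improves it when the errors contain independent terms. CI is optimal for two estimators \cite{reinhardt}, even if they only concern parts of the state \cite{trumpf}. Cros, Amblard, Prieur and Da Rocha \cite{cros} introduced Extended Split CI (ESCI), which exploits any error component of known joint covariance, and proved its optimality for two estimators. These rules are suboptimal for three estimators \cite{reinhardt,ajgl18}, and \cite{cros} singles out the fusion of more than two estimators as the main remaining problem. Rules for particular sets of known cross-covariances are given in \cite{ajgl19,ajgl22}, and overlapping covariance bounds are considered in \cite{oci}. The general problem is formulated as a robust semidefinite program in \cite{forsling}. These works do not determine which kinds of knowledge make the optimum computable.

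This paper answers that question when entire cross-covariance blocks are known or unknown. The known blocks are the edges of a graph, and they are assumed to admit a positive definite completion. For a fixed graph and the trace cost, optimal linear fusion is solvable in polynomial time if the graph is chordal, and is NP-hard to approximate within any factor below $\pi/2$ otherwise. The positive half covers the setting of \cite{cros} for every fixed number of estimators. It combines matrix completion \cite{grone} with quadratic programming under few constraints \cite{barvinok,bienstock}. The negative half rests on a new construction: four estimators on a ring can simulate arbitrarily many errors with unknown correlations. A second theorem shows that the same boundary governs the accuracy of the natural closed-form extension of ESCI, and lists the graphs for which this extension is exactly optimal.

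Section~\ref{sec:back} states the problem and the results used from the literature. Section~\ref{sec:rule} describes the closed-form rule. The complexity of optimal fusion is treated in Section~\ref{sec:main}, and the accuracy of the rule in Section~\ref{sec:loss}. Section~\ref{sec:app} applies the results to usual networks. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss them and conclude. The lemmas are proved in the appendix.

\medskip
\textbf{Notation.} The Loewner order is denoted by $\preceq$, and $\|\cdot\|$ is the Euclidean or the spectral norm. The number of estimators is $N$, the state dimension is $d$, and $H=\mathbf{1}_N\otimes I_d$. For a set $C$ of block indices, $z_C$ and $P_C$ are the corresponding subvector and principal submatrix. For a matrix $W$ of full column rank, $W^+=(W\T W)^{-1}W\T$ and $\cP(W)=\{x : \|Wx\|_\infty\le1\}$. Algorithms take rational inputs, and time is counted in bit operations.

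\section{Background}\label{sec:back}

\subsection{Conservative linear fusion}

A \emph{pattern} is a graph $G$ on $\{1,\dots,N\}$. An \emph{error model} on $G$ consists of block sizes $n_1,\dots,n_N\ge0$, not all zero, and of a symmetric block matrix $P^0$. Its admissible set is
\[
\cA=\{P\succeq0 : P_{ij}=P^0_{ij}\text{ whenever $i=j$ or $ij$ is an edge of $G$}\}.
\]
The blocks fixed in $\cA$ are called \emph{known}. The following assumption is made throughout.

\begin{assumption}\label{as}
The reference matrix $P^0$ is positive definite.
\end{assumption}

A \emph{fusion instance} is an error model with all $n_i=d$, together with a matrix $Q\succeq0$ of size $Nd$. It describes $N$ unbiased estimators of a state in $\R^d$, whose stacked errors have covariance $P+Q$ for some unknown $P\in\cA$. The matrix $Q$ is the known correlated component of \cite{cros}, whose setting is the pattern without edges. Unequal block sizes are only needed in the proofs.

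An unbiased linear fusion is defined by a gain $K\in\R^{d\times Nd}$ such that $KH=I$. The pair $(K,B)$ is \emph{conservative} if $K(P+Q)K\T\preceq B$ for all $P\in\cA$, and $B$ is then a \emph{conservative bound}. The conservative pairs form a convex set. An invertible change of state coordinates $x\mapsto Rx$ preserves the pattern and turns the conservative bounds $B$ into $RBR\T$.

\begin{prob}[Optimal conservative fusion]\label{prob}
Given the known blocks and $Q$, minimize $\tr B$ over the conservative pairs $(K,B)$.
\end{prob}

An \emph{$\alpha$-approximation} is a polynomial-time algorithm that returns a conservative pair whose trace is at most $\alpha$ times the optimum.

\subsection{Chordal patterns and the error set}

A graph is \emph{chordal} if it has no induced cycle of length at least four. Two classical facts are used. First, a partial symmetric matrix with a chordal pattern has a positive semidefinite (respectively definite) completion as soon as its submatrices on the cliques are positive semidefinite (respectively definite) \cite{grone}. This applies to blocks, because replacing vertices by cliques preserves chordality. Second, the maximal cliques of a chordal graph can be arranged in a \emph{clique tree}, in which the cliques containing any given vertex form a subtree \cite{blair}.

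For a clique $C$ of any pattern, $P^0_C$ is known. Define $Y_C\succeq0$ by
\[
z\T Y_Cz=\|z\|_C^2=z_C\T(P_C^0)^{-1}z_C .
\]
If $S\subseteq C$, the Schur complement formula gives
\begin{equation}\label{eq:regr}
\|z\|_S\le\|z\|_C,\quad\text{with equality when } z_{C\setminus S}=P^0_{C\setminus S,S}(P^0_S)^{-1}z_S .
\end{equation}
The \emph{error set} of a model is the union of the admissible ellipsoids:
\[
\cZ=\{z : zz\T\preceq P\text{ for some }P\in\cA\}.
\]
It is compact, and $\|z\|^2\le\tr P^0$ on $\cZ$. For the pattern without edges, $K\cZ$ is the Minkowski sum of ellipsoids used in \cite{ajgl18}.

\begin{lem}\label{lem:Z}
Let $L$ be a linear map and $B$ a symmetric matrix.
\begin{enumerate}
\item[(a)] $y\in L\cZ$ if and only if $yy\T\preceq LPL\T$ for some $P\in\cA$.
\item[(b)] $LPL\T\preceq B$ for all $P\in\cA$ if and only if $yy\T\preceq B$ for all $y\in L\cZ$.
\item[(c)] If $z\in\cZ$, then $\|z\|_C\le1$ for every maximal clique $C$. The converse holds if $G$ is chordal.
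\end{enumerate}
\end{lem}

\subsection{Results from optimization}

\begin{enumerate}
\item[(R1)] \cite{bienstock}, based on \cite{barvinok}. Consider the maximization of a quadratic function under a fixed number of quadratic inequalities, one of which defines an ellipsoid, and assume that it is feasible. In time polynomial in the input size and $\log(1/\delta)$, one can find a point that violates each constraint by at most $\delta$ and whose value is at least the optimum minus $\delta$.
\item[(R2)] \cite[Theorem 4.3.13]{gls}. A convex function on $\R^n$, given by an oracle for its approximate values, can be minimized over a ball to accuracy $\delta$ in oracle time polynomial in $n$, the encoding size of the ball and $\log(1/\delta)$.
\item[(R3)] \cite{brs}. For $A\succeq0$, it is NP-hard to approximate $\max\{u\T Au: u\in[-1,1]^n\}$ within any constant factor below $\pi/2$.
\item[(R4)] \cite{brieden}. Unless $\mathrm{P}=\mathrm{NP}$, the radius $\max\{\|x\|:x\in\cP(W)\}$ cannot be approximated within any constant factor in polynomial time.
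\end{enumerate}

\section{Extended Split Covariance Intersection on cliques}\label{sec:rule}

\subsection{Motivating example}\label{sec:ex}

Consider four scalar errors $e_1,\dots,e_4$ on a ring, so that only $\Cov(e_1,e_3)$ and $\Cov(e_2,e_4)$ are unknown. For a slope $\theta$, let
\[
p=e_1-e_2+\theta e_4,\qquad q=e_3-\theta e_2-e_4 .
\]
The first unknown appears in neither $\Var p$ nor $\Var q$. The second appears with the coefficients $-2\theta$ and $2\theta$. Hence $\Var p+\Var q$ is known, although no clique determines it. Such rank-two relations are the classical obstruction to matrix completion on a cycle \cite{grone,agler}. With vector errors, each coordinate can have its own slope. Section~\ref{sec:poly} shows that distinct slopes leave the correlations between the coordinates of $p$ free.

\subsection{Clique ESCI fusion rule}

\begin{definition}[Clique ESCI]
Let $\omega$ be a probability vector indexed by the maximal cliques of $G$. Define
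\begin{align*}
Y(\omega)&=\textstyle\sum_C\omega_CY_C, & A(\omega)&=Y(\omega)(I+QY(\omega))^{-1},\\
B(\omega)&=(H\T A(\omega)H)^{-1}, & K(\omega)&=B(\omega)H\T A(\omega).
\end{align*}
\end{definition}

\begin{lem}\label{lem:rule}
For every pattern and every $\omega$, the pair $(K(\omega),B(\omega))$ is well defined and conservative. Moreover, for every $x\in\R^d$ there are vectors $a,\xi$ such that
\begin{equation}\label{eq:split}
Hx=a+Q^{1/2}\xi,\qquad x\T B(\omega)^{-1}x=a\T Y(\omega)a+\|\xi\|^2 .
\end{equation}
\end{lem}

This rule is ESCI when $G$ has no edges, and the classical optimal fusion when $G$ is complete. For $Q=0$, it fuses each clique optimally and applies CI to the results. It is of the same kind as the rule of \cite{oci} and is not claimed to be new.

\section{Complexity of optimal fusion}\label{sec:main}

\subsection{Main result}

\begin{thm}\label{thm:main}
Consider Problem~\ref{prob} under Assumption~\ref{as}, with $d$ part of the input.
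\begin{enumerate}
\item[(i)] Fix $m$. For chordal patterns with at most $m$ maximal cliques, a conservative pair whose trace is within $\varepsilon$ of the optimum can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. This applies to every fixed chordal pattern.
\end{enumerate}
If $\mathrm{P}\ne\mathrm{NP}$, the following statements also hold, even for $Q=0$.
\begin{enumerate}
\item[(ii)] For every fixed non-chordal pattern, there is no $\alpha$-approximation with $\alpha<\pi/2$.
\item[(iii)] For every fixed pattern with an induced complete bipartite graph $K_{2,3}$, there is no $\alpha$-approximation for any constant $\alpha$.
\item[(iv)] For paths whose length is part of the input, there is no $\alpha$-approximation for any constant $\alpha$.
\end{enumerate}
\end{thm}

Parts (i) and (ii) classify all fixed patterns. Part (iv) shows that the bound on $m$ cannot be removed from (i).

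\subsection{Sketch of the proof and preliminaries}

For a chordal pattern, $\cZ$ is defined by $m$ quadratic inequalities, whatever $d$ is. Conservatism can therefore be tested with (R1). For the other parts, it is first shown that a good fusion algorithm can maximize a convex quadratic form over $\cZ$. Section~\ref{sec:poly} then builds error sets whose linear images approximate prescribed polytopes.

The first lemma deals with the freedom in the gain.

\begin{lem}\label{lem:embed}
Consider an error model on $G$, with sets $\cA,\cZ$ and matrices $Y(\omega)$. For every $M>0$, there is an explicit fusion instance on $G$, with $d=\sum_in_i$ and $Q=0$, such that:
\begin{enumerate}
\item[(a)] if $zz\T\preceq B$ for all $z\in\cZ$, then $B$ is a conservative bound;
\item[(b)] if $\eta>0$ and $M\ge N\tr(P^0)/\eta$, every conservative bound satisfies $zz\T\preceq(1+\eta)B$ for all $z\in\cZ$;
\item[(c)] its clique ESCI bounds satisfy $B(\omega)^{-1}\preceq Y(\omega)+(N/M)I$.
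\end{enumerate}
\end{lem}

\begin{lem}\label{lem:red}
Assume that Problem~\ref{prob} with $Q=0$ has an $\alpha$-approximation on a class of patterns, and fix $\alpha'>\alpha$. Given an error model on a pattern of this class and $\Omega\succeq0$, the number $\max_{z\in\cZ}z\T\Omega z$ can be approximated within a factor $\alpha'$ in polynomial time.
\end{lem}

An error model on an induced subgraph of $G$ is also one on $G$: it suffices to set $n_i=0$ on the other vertices.

\subsection{Polytopes in the error set}\label{sec:poly}

\begin{thm}\label{thm:ring}
Let $0<\eta\le1$. In each of the following cases, an error model and a linear map $L$ can be constructed in polynomial time.
\begin{enumerate}
\item[(a)] On a cycle of length $k\ge4$, for every $n$:
$[-1,1]^n\subseteq L\cZ\subseteq\sqrt{1+3\eta}\,[-1,1]^n$.
\item[(b)] On $K_{2,3}$, for every $W$ of full column rank:
$\cP(W)\subseteq L\cZ\subseteq3\cP(W)$.
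\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the ring of four.} Let $\Theta=\diag(1,\dots,n)$ and $\sigma^2=10n^4/\eta$. For $e_1,\dots,e_4\in\R^n$, set
\begin{equation}\label{eq:pq}
p=e_1-e_2+\Theta e_4,\qquad q=e_3-\Theta e_2-e_4,\qquad Le=p .
\end{equation}
The map $e\mapsto(p,q,e_2,e_4)$ is invertible. Let $P^0$ be the covariance under which these four vectors are uncorrelated, with covariances $\eta I$, $(1+\eta)I$, $\sigma^2I$ and $\sigma^2I$. As in Section~\ref{sec:ex}, every admissible covariance satisfies
\begin{equation}\label{eq:budget}
\Var p_j+\Var q_j=1+2\eta,\qquad j=1,\dots,n.
\end{equation}
Hence $L\cZ\subseteq\sqrt{1+2\eta}\,[-1,1]^n$.

Conversely, let $u\in[-1,1]^n$. Define $V\in\R^{n\times n}$ by
\[
V_{ij}=\frac{j\,u_iu_j}{i^2-j^2}\quad(i\ne j),\qquad V_{jj}=-\frac{u_j^2}{2j}.
\]
Its entries have modulus at most $1$, so $\|V\|\le n$. An entrywise computation gives
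\begin{equation}\label{eq:syl}
V\Theta+\Theta V\T=-uu\T,\qquad \Theta V+V\T\Theta=-\diag(u_1^2,\dots,u_n^2).
\end{equation}
Add $V$ to the unknown block $(2,4)$ of $P^0$, and $V\T$ to the block $(4,2)$. The notation $\Cov$ is used for the blocks of the resulting symmetric matrix in the coordinates $(p,q,e_2,e_4)$. By \eqref{eq:pq} and \eqref{eq:syl},
\[
\Cov p=\eta I+uu\T,\qquad \Cov q=(1+\eta)I-\diag(u_j^2)\succeq\eta I .
\]
A change of the unknown block $(1,3)$ is added to $\Cov(p,q)$ and affects nothing else in these coordinates. Choose it so that $\Cov(p,q)=0$, and call $P$ the matrix obtained.

The diagonal block of $P$ for $(p,q)$ is at least $\eta I$. The one for $(e_2,e_4)$ is at least $(\sigma^2-n)I$. The block between them is made of $\Theta V\T$, $-V$, $-V\T$ and $-\Theta V$, so its norm is at most $3n^2$. Since $\eta(\sigma^2-n)\ge9n^4$, the Schur criterion gives $P\succeq0$. Thus $P\in\cA$ and $LPL\T\succeq uu\T$. By Lemma~\ref{lem:Z}(a), $u\in L\cZ$.

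\emph{Step 2: longer rings.} For $k>4$, place identical copies of $e_4$ on the vertices $4,\dots,k$. Add $\epsilon^2I$ to the resulting reference covariance, which makes it positive definite. Now define
\[
Le=p=e_1-e_2+\Theta e_k,\qquad q=e_3-\Theta e_2-e_4 .
\]
The same copying and addition turn each matrix $P$ of Step~1 into an admissible one. Hence $L\cZ$ still contains the cube. For every admissible covariance,
\[
\Var p_j+\Var q_j=1+2\eta+(4+2j^2)\epsilon^2+2j\Cov(e_{2,j},\,e_{4,j}-e_{k,j}).
\]
For $4\le i<k$, the difference $e_{i,j}-e_{i+1,j}$ has the known variance $2\epsilon^2$. The last term is therefore at most $2\sqrt2\,nk\epsilon\sqrt{\sigma^2+\epsilon^2}$. For $\epsilon$ polynomially small in $\eta/(nk)$, the sum is at most $1+3\eta$. This proves (a).

\emph{Step 3: the pattern $K_{2,3}$.} Let $W$ have $n$ rows, and let $\Pi=I-WW^+$. Take the model of Step~1 with $\eta=1/(2n)$, and add a vertex $5$ adjacent to $2$ and $4$ only. Set
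\[
r=e_5-\Pi(e_2+\Theta e_4).
\]
Under $P^0$, let $r$ have covariance $\eta I$ and be uncorrelated with $p,q,e_2,e_4$. The unknown block $(2,4)$ cancels in $\E\|\Pi p\|^2+\E\|r\|^2$, and no other unknown block appears. This sum is therefore known, and it is at most $2n\eta=1$. With \eqref{eq:budget}, the image $p$ of any point of $\cZ$ satisfies $\|p\|_\infty\le\sqrt2$ and $\|\Pi p\|\le1$. Define $Le=W^+p$. Since $WW^+p=p-\Pi p$, it follows that $L\cZ\subseteq3\cP(W)$.

For $x\in\cP(W)$, apply Step~1 to $u=Wx$. By \eqref{eq:syl}, $\Cov r$ changes by $-\Pi uu\T\Pi=0$. The unknown blocks $(1,3)$, $(1,5)$ and $(3,5)$ can be chosen to cancel the three cross-covariances between $p,q,r$. The block between $(p,q,r)$ and $(e_2,e_4)$ has six sub-blocks of norm at most $n^2$, so its norm is still at most $3n^2$. The matrix is admissible as before, and $x=W^+u\in L\cZ$.
\end{proof}

On a path, the linear constraint $\Pi u\approx0$ is obtained in another way. A violation accumulates along the path, while each error must remain bounded.

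\begin{thm}\label{thm:path}
Let $W$ have full column rank and $n$ rows $w_1\T,\dots,w_n\T$, each of which appears at least twice. One can construct in polynomial time an error model on the path with vertices $0,\dots,n^2$, and linear maps $L,\Gamma$, such that $L\Gamma=I$, $L\cZ\subseteq4\cP(W)$, and
\begin{equation}\label{eq:Gamma}
\|\Gamma x\|_{\{t-1,t\}}^2\le\tfrac1n\|Wx\|^2+(w_{j(t)}\T x)^2,\qquad t=1,\dots,n^2,
\end{equation}
where $j(t)\in\{1,\dots,n\}$ is congruent to $t$ modulo $n$. In particular, $\cP(W)/\sqrt2\subseteq L\cZ$.
\end{thm}

\begin{proof}
Let $\pi_1,\dots,\pi_n$ be the columns of $\Pi=I-WW^+$. They are nonzero, because the repeated rows keep every coordinate vector out of the range of $W$. Set
\[
v_t=\frac{\pi_{j(t)}}{n},\qquad \Delta_t=v_tv_t\T+n^{-4}\Big(I-\frac{v_tv_t\T}{\|v_t\|^2}\Big),
\]
so that $0\prec\Delta_t\preceq I$. The known blocks are $P^0_{tt}=I_n$ and $P^0_{t-1,t}=I-\Delta_t/2$. The Gauss--Markov chain with these blocks provides a positive definite $P^0$. The sum and the difference of two consecutive errors are uncorrelated, with covariances $4I-\Delta_t$ and $\Delta_t$. Decompose $z_t-z_{t-1}=u_tv_t+\zeta_t$ with $\zeta_t\perp v_t$. Then
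\begin{equation}\label{eq:edge}
\|z\|^2_{\{t-1,t\}}=(z_t+z_{t-1})\T(4I-\Delta_t)^{-1}(z_t+z_{t-1})+u_t^2+n^4\|\zeta_t\|^2 .
\end{equation}
Let $\bar u_j$ be the mean of the $n$ numbers $u_t$ with $j(t)=j$, and define $Lz=W^+\bar u$.

If $z\in\cZ$, then $\|z_t\|\le1$, $|u_t|\le1$ and $\|\zeta_t\|\le n^{-2}$. Summing the increments gives
\[
z_{n^2}-z_0=\Pi\bar u+\textstyle\sum_t\zeta_t ,
\]
so $\|\Pi\bar u\|\le3$. Hence $\|WLz\|_\infty=\|\bar u-\Pi\bar u\|_\infty\le4$.

Define $z=\Gamma x$ by $z_0=0$ and $z_t=z_{t-1}+(w_{j(t)}\T x)v_t$. Then $\bar u=Wx$, so $L\Gamma=I$. As $\Pi Wx=0$, the sequence returns to $0$ every $n$ steps. Thus $nz_t$ is the image under $\Pi$ of a truncation of $Wx$, and $\|z_t\|\le\|Wx\|/n$. The first term of \eqref{eq:edge} is at most $4\|Wx\|^2/(3n^2)\le\|Wx\|^2/n$, which proves \eqref{eq:Gamma}. The last claim follows from Lemma~\ref{lem:Z}(c).
\end{proof}

\subsection{Proof of the main result}

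\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Eliminate the first block of $K$ using $KH=I$. For symmetric $B$, define the convex functions
\[
\phi(K,B)=\max_{P\in\cA}\lambda_{\max}\big(K(P+Q)K\T-B\big),\qquad f(K,B)=\tr B+d\,\phi(K,B).
\]
The pair $(K,B+\phi I)$ is always conservative, and its trace is $f(K,B)$. If $(K,B)$ is conservative, then $f(K,B)\le\tr B$. The minimum of $f$ is therefore the optimum of Problem~\ref{prob}.

Keeping only the first estimator shows that an optimal pair satisfies $\tr B\le\tr(P^0_{11}+Q_{11})$. By Lemma~\ref{lem:Z}(c), $\cZ$ contains the ball of radius $\sqrt\mu$, where $\mu=\min_C\lambda_{\min}(P^0_C)$. Hence $\mu\|K\|^2\le\tr B$. A minimizer of $f$ thus lies in a known ball whose radius has polynomial encoding size.

By Lemma~\ref{lem:Z}, $\phi(K,B)$ is the maximum of $s^2+u\T(KQK\T-B)u$ over the triples $(s,u,z)$ such that
\[
\|u\|^2=1,\qquad s=u\T Kz,\qquad \|z\|_C^2\le1\ \text{ for every maximal clique $C$}.
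\]
With a redundant ball constraint on $(s,u,z)$, there are at most $m+5$ quadratic inequalities, so (R1) applies. The point returned becomes feasible after normalizing $u$, dividing $z$ by $\sqrt{1+\delta}$ and recomputing $s$. This changes its value by at most $2^b\delta$, where $b$ is polynomial in the size of the data and of $(K,B)$. Hence $\phi$ can be evaluated to any precision in polynomial time.

By (R2), one finds $(K,B)$ with $f(K,B)$ within $\varepsilon/2$ of the optimum. Compute a rational $t$ with $0\le t-\phi(K,B)\le\varepsilon/(2d)$, and return $(K,B+tI)$.

\emph{Part (ii).} Apply Theorem~\ref{thm:ring}(a) to an induced cycle of length at least four. For $A\succeq0$ and $\Omega=L\T AL$, the maximum of $z\T\Omega z$ on $\cZ$ is within a factor $1+3\eta$ of the maximum in (R3). If $\alpha<\pi/2$, choose $\alpha'>\alpha$ and $\eta>0$ with $\alpha'(1+3\eta)<\pi/2$. By Lemma~\ref{lem:red}, an $\alpha$-approximation would contradict (R3).

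\emph{Parts (iii) and (iv).} Take $\Omega=L\T L$, with $L$ from Theorem~\ref{thm:ring}(b), or from Theorem~\ref{thm:path} after repeating the rows of $W$. The maximum of $z\T\Omega z$ on $\cZ$ determines the squared radius of $\cP(W)$ within a factor $9$ or $32$. Lemma~\ref{lem:red} and (R4) conclude the proof.
\end{proof}

\section{Optimality of clique ESCI}\label{sec:loss}

The \emph{loss} $\rho(G)$ is the infimum of the numbers $\rho\ge1$ with the following property: for every fusion instance on $G$, of any dimension, and every conservative bound $B$, there is an $\omega$ such that $B(\omega)\preceq\rho B$. If $\rho(G)=1$, clique ESCI is optimal for every increasing cost, as ESCI is for two estimators.

Let $\ell(G)$ be the number of vertices of a longest induced path. For chordal $G$, let $h(G)$ be the least $h$ such that some rooted clique tree has at most $h$ cliques on each path from its root.

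\begin{thm}\label{thm:loss}
Under Assumption~\ref{as}:
\begin{enumerate}
\item[(i)] $\rho(G)=1$ if $G$ has at most two maximal cliques, and $\rho(G)\ge9/8$ otherwise;
\item[(ii)] $\rho(G)=\infty$ if $G$ is not chordal;
\item[(iii)] if $G$ is chordal, then
\[
\frac{\log_9\ell(G)-2}{128}\le\rho(G)\le18\ln h(G)+72 .
\]
\end{enumerate}
\end{thm}

The proof uses a reformulation. For an error model, let $\kappa$ be the supremum of $\tr(\Omega X)$ over the matrices $\Omega,X\succeq0$ such that
\begin{equation}\label{eq:kappa}
z\T\Omega z\le1\ \text{ on }\cZ,\qquad \tr(Y_CX)\le1\ \text{ for every clique }C .
\end{equation}
By \eqref{eq:regr}, the maximal cliques suffice. Both sets of matrices are compact, since $\cZ$ has nonempty interior and $\sum_CY_C\succ0$. Taking $X=zz\T$ with $z\in\cZ$ shows that $\kappa\ge1$.

\begin{lem}\label{lem:kappa}
$\rho(G)$ is the supremum of $\kappa$ over the error models on $G$.
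\end{lem}

For a chordal pattern with $m$ maximal cliques, $\kappa$ is the gap of the semidefinite relaxation over an intersection of $m$ ellipsoids. Nemirovski, Roos and Terlaky \cite{nrt} bounded such gaps by $O(\log m)$, and showed that polytopes close to a ball attain this order. The upper bound below replaces $m$ by the height of the tree. The lower bound realizes such a polytope with covariances on a path.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\emph{Part (i).} A graph with at most two maximal cliques is chordal. A matrix $X$ in \eqref{eq:kappa} of rank at least two is not an extreme point: the symmetric matrices supported on its range form a space of dimension at least three, so it can be moved in two opposite directions without changing either trace. The extreme points are thus of the form $zz\T$, with $z\in\cZ$ by Lemma~\ref{lem:Z}(c). Hence $\kappa=1$.

Now let $C_1,C_2,C_3$ be distinct maximal cliques. For each $i$, give every vertex of $C_i$ one scalar error, and gather these errors in $z^{(i)}$. Let $c_i=\mathbf{1}/\sqrt{|C_i|}$. Under $P^0$, the three groups are uncorrelated, with covariances $c_ic_i\T+\mu(I-c_ic_i\T)$. The variable $(Lz)_i=c_i\T z^{(i)}$ has the known variance $1$, so $L\cZ\subseteq[-1,1]^3$.

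For $y\in\R^3$, define $\Gamma y$ by $z^{(i)}=y_ic_i$. For a maximal clique $C$, group $i$ contributes $y_i^2$ to $\|\Gamma y\|_C^2$ if $C=C_i$. Otherwise it contributes $O(y_i^2/\mu)$, because the proper principal submatrices of $I-c_ic_i\T$ are positive definite. Let $F=3I_3-\mathbf{1}\mathbf{1}\T$. The maximum of $y\T Fy$ on the cube is $8$, and $F/2$ has a unit diagonal. So $\Omega=L\T FL/8$ and $X=\Gamma F\Gamma\T/2$ satisfy \eqref{eq:kappa} up to $O(1/\mu)$. As $\tr(\Omega X)=\tr(F^2)/16=9/8$, letting $\mu\to\infty$ gives the claim.

\emph{Part (ii).} Take the model of Theorem~\ref{thm:ring}(a) with $n=1$ on an induced cycle of length at least four. Then $|Lz|\le2$ on $\cZ$. Let $y$ equal $\sigma$ at vertex $1$ and $0$ elsewhere. Under $P^0$, the residual variance of $e_1$ after regression on either one of its neighbors is at least $\sigma^2$. Hence $\|y\|_C\le1$ for every clique. Taking $\Omega=L\T L/4$ and $X=yy\T$ gives $\kappa\ge\sigma^2/4$, which tends to infinity as $\eta\to0$.

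\emph{Part (iii), lower bound.} Let $k=\lfloor\log_9\ell(G)\rfloor-1$, and assume $k\ge1$, since there is nothing to prove otherwise. The unit sphere of $\R^k$ has a $1$-net with at most $3^k$ points. List each point twice as a row of $W$. Every unit vector has an inner product at least $1/2$ with some row, so $\cP(W)$ has radius at most $2$. The path of Theorem~\ref{thm:path} has at most $4\cdot9^k+1\le\ell(G)$ vertices, and $\|Lz\|\le8$ on $\cZ$. Summing \eqref{eq:Gamma} over an orthonormal basis gives $\tr(Y_C\Gamma\Gamma\T)\le2$. Taking $\Omega=L\T L/64$ and $X=\Gamma\Gamma\T/2$ yields $\kappa\ge k/128$.

\emph{Part (iii), upper bound.} The argument is a Gaussian truncation, as in a classical proof of Grothendieck's inequality, carried out along the tree. Let $\Omega,X$ satisfy \eqref{eq:kappa}, and let $g\sim\mathcal{N}(0,X)$. Each $\|g\|_C^2$ is a combination of squared standard normal variables, with nonnegative weights of sum at most $1$. By Jensen's inequality,
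\[
\E\|g\|_C^4\le3,\qquad \E\exp(\|g\|_C^2/4)\le\sqrt2 .
\]
Fix a rooted clique tree of height $h=h(G)$, and let $\tau=8\ln h+32$. Call $C$ \emph{good} if $\|g\|_{C'}^2\le\tau$ for $C'=C$ and for all its ancestors $C'$. A given clique fails to be good with probability at most
\[
\beta=\sqrt2\,he^{-\tau/4}=\sqrt2\,e^{-8}/h .
\]

Construct a vector $z$ from the root downwards. When $C$ is reached, its vertices already treated form its intersection $S$ with its parent ($S$ is empty at the root). If $C$ is good, set $z_{C\setminus S}=g_{C\setminus S}$. Otherwise, use the regression in \eqref{eq:regr}. Then $z_C=g_C$ on the good cliques, and $\|z\|_C^2\le\tau$ on all cliques by induction. By Lemma~\ref{lem:Z}(c), $z\T\Omega z\le\tau$.

For the residual $r=g-z$, the Cauchy--Schwarz inequality gives
\[
\E\|r\|_C^2\le\E\big[(2\|g\|_C^2+2\tau)\mathbf{1}_{\{C\text{ not good}\}}\big]\le2\sqrt{3\beta}+2\tau\beta\le\tfrac19 .
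\]
Indeed, both terms are largest at $h=1$, where they are below $0.076$ and $0.031$. The definition of $\kappa$, applied to $9\,\E[rr\T]$, gives $\E[r\T\Omega r]\le\kappa/9$. By the triangle inequality,
\[
\sqrt{\tr(\Omega X)}\le\sqrt\tau+\sqrt\kappa/3 .
\]
Taking the supremum yields $\kappa\le9\tau/4=18\ln h+72$.
\end{proof}

\section{Application to sensor networks}\label{sec:app}

Suppose that the cross-covariances are known exactly between neighbors, so that the pattern is the network itself.

\begin{cor}
Under Assumption~\ref{as}, every tree $G$ of diameter $D\ge2$ has $\rho(G)=\Theta(\log D)$, with absolute constants.
\end{cor}
\begin{proof}
The maximal cliques are the edges. Rooting at the edge of a leaf gives $h(G)\le D$, and $\ell(G)=D+1$. Theorem~\ref{thm:loss}(iii) applies.
\end{proof}

The closed-form rule therefore has a bounded loss in a hierarchy of bounded depth, however many sensors it contains.

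Consider next the ring of four nodes, which is the topology simulated in \cite{cros}, and assume that the four cross-covariances between neighbors are known. Optimal fusion is then NP-hard, and the loss of clique ESCI is unbounded. If one more cross-covariance is known, only two maximal cliques remain, and a search over a single weight gives the optimum. If one fewer is known, the pattern is a path of fixed length, and the problem is polynomial again. Additional knowledge never increases the optimal bound, but it can make that bound either easier or harder to compute.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:loss}(i) marks the exact limit of the optimality proved in \cite{reinhardt,cros}. With one weight per maximal clique, it holds on all instances for two possibly overlapping groups of estimators, each with a known joint covariance, and for no other pattern. Theorem~\ref{thm:main}(i) shows that the optimum remains computable well beyond this limit. Its algorithm relies on the ellipsoid method and on real algebraic geometry, and its exponent depends on $m$. It is a complexity result rather than a real-time method.

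The negative results concern the worst case. The hardness proofs let $d$ grow and use ill-conditioned covariances. They do not exclude good algorithms in small dimension, or good performance of clique ESCI on typical data. The constants in Theorem~\ref{thm:loss}(iii) have not been optimized, and its two bounds may be far apart for chordal graphs other than trees.

\section{Conclusion}\label{sec:concl}

For a fixed pattern of known cross-covariances with a positive definite completion, and unless $\mathrm{P}=\mathrm{NP}$, trace-optimal conservative linear fusion is tractable if and only if the pattern is chordal. The same condition characterizes the patterns on which clique ESCI has a bounded loss.

Several questions remain. It is not determined here whether rings admit some constant-factor approximation, nor which graph parameter gives the order of $\rho(G)$ for all chordal patterns. A practical version of the optimal algorithm for three estimators would also be valuable.

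\appendix
\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:Z}}

For any matrix $F$, the image of the unit ball under $F$ is $\{y:yy\T\preceq FF\T\}$. Taking $F=P^{1/2}$ and $F=LP^{1/2}$ gives (a). It also gives
\[
\max_{P\in\cA}u\T LPL\T u=\max_{z\in\cZ}(u\T Lz)^2
\]
for every $u$, hence (b). For (c), note that $\|z\|_C\le1$ is equivalent to $P_C^0-z_Cz_C\T\succeq0$. This holds if $z\in\cZ$. Conversely, if it holds on all the maximal cliques of a chordal pattern, the known blocks of $P^0-zz\T$ have a completion $R\succeq0$. Then $R+zz\T\in\cA$, so $z\in\cZ$. \qed

\subsection{Proof of Lemma~\ref{lem:rule}}

Write $Y=Y(\omega)$. The eigenvalues of $QY$ are nonnegative, so $A(\omega)$ is defined. It is symmetric, since $Y(I+QY)^{-1}=(I+YQ)^{-1}Y$. Let $a=(I+QY)^{-1}Hx$ and $\xi=Q^{1/2}Ya$. Then $Hx=a+Q^{1/2}\xi$ and
\[
x\T H\T A(\omega)Hx=(a+QYa)\T Ya=a\T Ya+\|\xi\|^2 .
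\]
If this vanishes, then $Ya=0$ and $a=Hx$. Thus $\|Hx\|_C=0$ for a clique of positive weight, and $x=0$. Therefore $B(\omega)$ is defined and continuous in $\omega$, and \eqref{eq:split} holds.

If all the weights are positive, then $Y\succ0$, and $z\T Yz\le1$ on $\cZ$. By Lemma~\ref{lem:Z}(b), $P\preceq Y^{-1}$ on $\cA$. Hence $P+Q\preceq A(\omega)^{-1}$, and $K(\omega)(P+Q)K(\omega)\T\preceq B(\omega)$. The other weights follow by continuity. \qed

\subsection{Proof of Lemma~\ref{lem:embed}}

Split the state into blocks of sizes $n_1,\dots,n_N$. The error of estimator $i$ on block $i$ is the $i$th error of the model. Under the reference covariance, all the remaining error coordinates have variance $M$ and are uncorrelated with everything else. After reordering, the reference covariance is $P^0\oplus MI\succ0$.

(a) Let $K$ take block $i$ from estimator $i$. Then $KH=I$, and every admissible fused covariance belongs to $\cA$. Lemma~\ref{lem:Z}(b) concludes.

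(b) Let $zz\T\preceq P\in\cA$. The matrix $P\oplus MI$ is admissible for the instance. In the same order of coordinates, $Hz=(z,z')$ with $\|z'\|^2=(N-1)\|z\|^2\le\eta M$. Hence
\[
(Hz)(Hz)\T\preceq(1+\eta)zz\T\oplus(1+\eta^{-1})z'(z')\T\preceq(1+\eta)(P\oplus MI).
\]
Multiplying by $K$ and $K\T$, for any conservative pair $(K,B)$, gives $zz\T\preceq(1+\eta)B$.

(c) In the instance, the squared norm of $Hx$ on a clique $C$ is at most $x\T Y_Cx+N\|x\|^2/M$. It remains to average with the weights $\omega_C$. \qed

\subsection{Proof of Lemma~\ref{lem:red}}

Assume that $\Omega\ne0$ and, after a slight increase, that $\alpha$ is rational. Let $\lambda=\max_{\cZ}z\T\Omega z$ and $d=\sum_in_i$, and fix a small rational $\eta\in(0,1)$.

\emph{From the quadratic form to an eigenvalue.} Let $\delta=\eta\tr(\Omega P^0)/(d\tr P^0)$. Since $\lambda\ge\tr(\Omega P^0)/d$, one has $\delta\|z\|^2\le\eta\lambda$ on $\cZ$. An approximate Cholesky factorization gives a rational $R$ with $\Omega+\delta I\preceq R\T R\preceq\Omega+2\delta I$. Take the instance of Lemma~\ref{lem:embed} with $M=N\tr(P^0)/\eta$, in the coordinates $Rx$. Let $\nu$ be the least value of $\lambda_{\max}(B)$ over its conservative bounds. Parts (a) and (b) of that lemma give
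\[
\lambda/(1+\eta)\le\nu\le(1+2\eta)\lambda .
\]

\emph{From the eigenvalue to traces.} The number $\nu$ is estimated by matrix multiplicative weights \cite{arora}. A first call to the $\alpha$-approximation returns a trace $\tau\in[\nu,\alpha d\nu]$. Let $\beta=3\alpha d\tau/\eta$ and $T=\lceil3\alpha^2d^3/\eta^3\rceil$. For $t=1,\dots,T$, let $X_t$ be the matrix of trace one proportional to $\exp(\frac\eta\beta\sum_{s<t}B_s)$. Compute a rational $R_t$, with $O(\log(d/\eta))$ bits per entry, such that
\[
X_t+(\eta/d)I\preceq R_t\T R_t\preceq X_t+(2\eta/d)I .
\]
Call the $\alpha$-approximation after the further change of coordinates $R_t$, and transform its output back into a conservative bound $B_t$. Since $\nu I$ is conservative,
\[
\tr(R_t\T R_tB_t)\le\alpha(1+2\eta)\nu .
\]
It follows that $\tr(X_tB_t)\le\alpha(1+2\eta)\nu$ and $0\preceq B_t\preceq\beta I$.

Let $\Phi_t=\tr\exp(\frac\eta\beta\sum_{s\le t}B_s)$, so that $\Phi_0=d$. The Golden--Thompson inequality and the bound $e^{\eta F}\preceq I+\eta(1+\eta)F$ for $0\preceq F\preceq I$ give
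\[
\Phi_t\le\Phi_{t-1}\exp\big(\eta(1+\eta)\tr(X_tB_t)/\beta\big).
\]
The mean $\bar B$ of the $B_t$ is conservative by convexity. Therefore
\[
\nu\le\lambda_{\max}(\bar B)\le\frac{\beta\ln\Phi_T}{\eta T}\le(1+\eta)(1+2\eta)\alpha\nu+\frac{\beta\ln d}{\eta T}.
\]
The last term is at most $\eta\nu$. For $\eta$ small enough, $\lambda_{\max}(\bar B)$ thus determines $\lambda$ within a factor $\alpha'$. There are polynomially many calls, each on an input of polynomial size. \qed

\subsection{Proof of Lemma~\ref{lem:kappa}}

Let $(K,B)$ be conservative for a fusion instance. Then $D=B-KQK\T\succeq KP^0K\T\succ0$. By Lemma~\ref{lem:Z}(b), $\Omega=K\T D^{-1}K$ satisfies $z\T\Omega z\le1$ on $\cZ$. By definition of $\kappa$,
\[
\max_\omega\tr\big((\kappa Y(\omega)-\Omega)X\big)\ge0\quad\text{for all }X\succeq0 .
\]
The minimax theorem, applied with $\tr X=1$, gives one $\omega$ such that $\Omega\preceq\kappa Y(\omega)$. For $x\in\R^d$, take $a,\xi$ from \eqref{eq:split}, so that $x=Ka+KQ^{1/2}\xi$. For every $u$, the Cauchy--Schwarz inequality gives
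\[
(u\T x)^2\le(u\T Du+u\T KQK\T u)(a\T\Omega a+\|\xi\|^2)\le\kappa\,(u\T Bu)\,x\T B(\omega)^{-1}x .
\]
Choosing $u=B^{-1}x$ yields $B^{-1}\preceq\kappa B(\omega)^{-1}$, that is, $B(\omega)\preceq\kappa B$. Thus $\rho(G)\le\sup\kappa$.

Conversely, let $\rho>\rho(G)$, and let $\Omega,X$ satisfy \eqref{eq:kappa} for some error model. For $\delta>0$, the matrix $\Omega_\delta=(\Omega+\delta I)/(1+\delta\tr P^0)$ is positive definite, and its quadratic form is at most $1$ on $\cZ$. By Lemma~\ref{lem:embed}(a), $\Omega_\delta^{-1}$ is a conservative bound for the associated instance. By Lemma~\ref{lem:embed}(c), some $\omega$ then satisfies
\[
\Omega_\delta\preceq\rho\,\big(Y(\omega)+(N/M)I\big).
\]
Hence $\tr(\Omega_\delta X)\le\rho(1+N\tr(X)/M)$. Letting $M\to\infty$ and $\delta\to0$ gives $\kappa\le\rho$. \qed

\end{document}
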